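# Stationarity without Causality: Signed Matrix Thinning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Signed matrix thinning defines an autoregression for matrices of positive and negative integers, the Z-MINAR(1) model. In fixed dimension, the single condition $\rho(A)\rho(B)<1$ makes it both stationary and causal. This paper asks whether the two properties persist as the matrix grows, and shows that they have different sharp thresholds. Consider a countable array with centred innovations and sparse coefficient matrices whose constant row sums have product $R$. A stationary solution with bounded moments exists exactly when the impulse responses are uniformly square summable, which allows $R>1$. That solution is causal exactly when $R\le1$. For $R>1$, no representation by independent cellwise noise restores causality, although the process forgets its initial state in distribution. The obstruction is integrality, and it is visible in finite models that satisfy the spectral condition with a uniform margin. A duality based on the Poisson kernel also gives an exact formula for the stationary law.

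**Keywords:** Signed thinning; Matrix autoregression; Causality; Harmonic measure; Stochastic rounding

## 1 Introduction

Binomial thinning (Steutel and van Harn, 1979) underlies the INAR models of Al-Osh and Alzaid (1987). It has been extended to negative values in two main ways. Freeland (2010) subtracts two independent count processes, while Kim and Park (2008) and Kachour and Truquet (2011) thin the absolute value and then restore the sign. Cui and Hu (2026) combined the second device with the bilinear structure of matrix autoregressions (Chen et al., 2021). Their Z-MINAR(1) model is
$$X_t=A\circledast_s X_{t-1}\circledast_s B^\top+\varepsilon_t ,$$
and their Proposition 2.2 gives one criterion, $\rho(A)\rho(B)<1$, for both stationarity and causality.

The model is intended for large matrices, but this criterion concerns a fixed size. High-dimensional inference needs bounds that do not deteriorate with the size, both on moments and on quantities such as the dependence measure of Wu (2005), which presupposes causality. For real-valued linear models, a spectral condition supplies both. The dimension-free results we know for counts, such as those of Armillotta and Fokianos (2024), instead require row sums below one. A non-negative linear model needs this to keep its mean bounded. Under signed thinning, however, positive and negative counts cancel. Which condition is then the right one?

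We show that each governs one of the two properties.

1. **Stationarity** holds under the same square-summability condition as in the real-valued model (Theorem 3.1).
2. **Causality** holds if and only if the product of the row sums is at most one (Theorem 3.2). Above that threshold it fails for every cellwise representation of the noise.
3. **Finite models** can therefore have bounded variances and convergent stationary laws, with $\rho(A)\rho(B)$ bounded away from one, and yet not be causal uniformly in the dimension (Theorem 3.3).

Several earlier ideas are close to ours. Causality is the analogue of endogeny for recursions on trees (Aldous and Bandyopadhyay, 2005). Doukhan and Truquet (2026) give ergodic autoregressions whose natural representation does not synchronize. Our model has a linear conditional mean, and our obstruction covers all cellwise representations. Our two thresholds mirror those for global and local survival of branching random walks (see Pemantle and Stacey, 2001). Signed thinning is a discrete-time relative of the two-type annihilating branching walks studied on $\mathbb Z^d$ by Ahlberg et al. (2021). We borrow the general method of duality from Liggett (1985) and directional convexity from the theory of stochastic orders (Müller and Stoyan, 2002). Mean-preserving rounding, our comparison process, was used as a time series model by Weiß and Zhu (2025). To our knowledge, the two dualities below and the resulting criteria are new.

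Section 2 sets up the model and its dual. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Z-MINAR(1) model on countable arrays

### 2.1 Definitions

Let the rows and columns be indexed by finite or countable sets $I$ and $J$, and put $S=I\times J$. Let $A=(\alpha_{ik})$ and $B=(\beta_{jl})$ be non-negative. For cells $u=(i,j)$ and $v=(k,l)$, the matrix $\Phi=B\otimes A$ has entries $\phi_{uv}=\alpha_{ik}\beta_{jl}$. Throughout, $\phi_{uv}\le1$, and each row of $\Phi$ has at most $d$ non-zero entries, where $d<\infty$.

We write $e_v$ for the indicator array of $v$ and $\|\cdot\|$ for the $\ell^2$ norm or the associated operator norm. Convergence of laws on $\mathbb Z^S$ means convergence of their finite-dimensional marginals.

### 2.2 Model

In coordinates, the model is
$$X_t(u)=\sum_{v}\operatorname{sign}(X_{t-1}(v))\sum_{n=1}^{|X_{t-1}(v)|}\xi_t(u,v,n)+\varepsilon_t(u). \tag{2.1}$$
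The $\xi_t(u,v,n)$ are Bernoulli$(\phi_{uv})$, the innovations $\varepsilon_t(u)$ are integer-valued with laws not depending on $t$, and all these variables are independent.

Causality might depend on how the transitions are generated, so we allow other constructions.

**Definition 2.1.** A *cellwise representation* consists of independent random elements $\omega_t(u)$, with laws not depending on $t$, and measurable maps $f_u$ such that $f_u(x,\omega_t(u))$ has the law of the right side of (2.1) when $X_{t-1}=x$. Equation (2.1) itself is the *standard* representation.

**Definition 2.2.** A *stationary solution* is a process $(X_t)_{t\in\mathbb Z}$ with constant marginal law such that $X_t(u)=f_u(X_{t-1},\omega_t(u))$ and $\omega_t$ is independent of $(X_s,\omega_s)_{s<t}$. It is *causal* if $X_0$ is almost surely a function of $(\omega_s)_{s\le0}$.

For a stationary solution with integrable entries and a cell $o$, put
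$$\kappa_t(o)=\inf_g\ \mathbb E\,|X_t(o)-g(\omega_1,\dots,\omega_t)| .$$
This is non-increasing in $t$. By martingale convergence, the solution is causal if and only if $\kappa_t(o)\to0$ for every $o$.

### 2.3 Probabilistic Properties

Signed thinning is not additive, so the usual iteration of generating functions fails. A random iteration replaces it.

Identify angles with $(-\pi,\pi]$. For $|w|<1$, let $\mathsf h_w$ be harmonic measure seen from $w$, with density $(1-|w|^2)/(2\pi|e^{\mathrm iy}-w|^2)$. For $|w|=1$, let it be the point mass at $\arg w$. For a finitely supported array of angles $\theta$, put
$$F_v(\theta)=\prod_u\bigl(1-\phi_{uv}+\phi_{uv}e^{\mathrm i\theta(u)}\bigr),\qquad \Psi(\theta)=\mathbb E e^{\mathrm i\langle\theta,\varepsilon_1\rangle}.$$
The *dual chain* starts from $\theta_0=\theta$. Given $\theta_s$, the angles $\theta_{s+1}(v)$ are independent with laws $\mathsf h_{F_v(\theta_s)}$. Its support remains finite.

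**Proposition 2.1 (Harmonic Duality).**

(a) If $X_0$ has law $\nu$, with characteristic function $\hat\nu$, then
$$\mathbb E e^{\mathrm i\langle\theta,X_t\rangle}=\mathbb E\Bigl[\hat\nu(\theta_t)\prod_{s<t}\Psi(\theta_s)\Bigr]. \tag{2.2}$$

(b) If $S$ is finite, $\rho(A)\rho(B)<1$ and the innovations are integrable, then from any initial law $X_t$ converges in distribution to the law $\nu_*$ given by
$$\hat\nu_*(\theta)=\mathbb E\prod_{s=0}^\infty\Psi(\theta_s). \tag{2.3}$$

Formula (2.3) also expresses $\mathbb E|X_t(u)|$, which is left unevaluated in the residual covariance of Cui and Hu (2026), because $|n|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos ny}{1-\cos y}\,dy$ for integers $n$.

### 2.4 Model Interpretation

Each unit at $v$ sends a copy of itself to $u$ with probability $\phi_{uv}$, and opposite signs annihilate on arrival. The thinning variance is proportional to the net count $|X|$, and this is what stabilizes large arrays.

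A change in past noise also travels in whole units. A real-valued perturbation can spread until it is negligible everywhere, but an integer-valued one must disappear or keep size at least one. Causality thus depends on a contest between the branching of perturbations and their mutual annihilation.

## 3 Theory

### 3.1 Regularity Conditions

The following assumptions hold throughout this section.

**Assumption 3.1 (Row Sums).** Every row of $A$ sums to $a>0$, and every row of $B$ sums to $b>0$. Put $R=ab$.

**Assumption 3.2 (Innovations).** The $\varepsilon_t(u)$ are identically distributed, with mean zero, finite variance $\sigma^2$, and $\gamma:=\max_n\mathbb P(\varepsilon=n)\mathbb P(\varepsilon=n+1)>0$.

The first assumption is the usual row normalization of spatial weights. The second holds for the extended Poisson law $\text{E-Po}(1/2,\lambda)$. For $u=(i,j)$, define
$$g_k(u)=\sum_v(\Phi^k)_{uv}^2=\|e_i^\top A^k\|^2\,\|e_j^\top B^k\|^2,\qquad G(u)=\sum_{k\ge0}g_k(u),\qquad \bar G=\sup_uG(u).$$
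Let $\mathcal N_K$ be the class of centred laws with $\mathbb E\langle y,X\rangle^2\le K\|y\|^2$ for all finitely supported $y$.

### 3.2 Stationarity

**Theorem 3.1 (Stationarity Criterion).** A stationary solution with $\sup_u\mathbb E|X_0(u)|<\infty$ exists if and only if $\bar G<\infty$.

In that case (2.3) defines a centred invariant law $\nu_*$ whose entries have variance at most $M=(\bar GR+\sigma\bar G^{1/2})^2$. For every $K$, the law of $X_t$ converges to $\nu_*$ uniformly over initial laws in $\mathcal N_K$.

### 3.3 Causality

**Theorem 3.2 (Causality Criterion).**

(a) If $R\le1$ and $\bar G<\infty$, the stationary solution with law $\nu_*$ is causal in the standard representation.

(b) If $R>1$, no stationary solution with integrable entries is causal, in any cellwise representation. More precisely, every such solution satisfies
$$\kappa_t(o)\ \ge\ \delta(o):=\frac{R(R-1)}{120\,d^2\,G(o)^2}>0\qquad\text{for all }t\text{ and }o.$$

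**Remark 1.** The constant $\delta(o)$ does not involve the innovations. For $R>1$, we therefore have $\mathbb E|X_0(o)|\ge\delta(o)$ however rarely the innovations are non-zero.

**Remark 2.** The real-valued solution $\sum_k\Phi^k\varepsilon_{t-k}$ has the same conditional mean, and it satisfies $\kappa_t(o)^2\le\sigma^2\sum_{k\ge t}g_k(o)\to0$ whenever $G(o)<\infty$. What drives the proof of (b) is that the entries are integers.

### 3.4 Finite Matrices of Growing Dimension

Take finite sets $I_L\uparrow I$ and $J_L\uparrow J$, with principal submatrices $A_L$ and $B_L$. These define Z-MINAR(1) models in the original sense. Write $\nu_L$ for their stationary laws and $\kappa_t^L$ for the corresponding errors.

**Theorem 3.3 (Growing Dimension).** Suppose $A$ and $B$ are bounded operators on $\ell^2$ whose spectral radii satisfy $\rho(A)\rho(B)<1$. Then $\rho(A_L)\rho(B_L)\le\rho(A)\rho(B)$, all variances under $\nu_L$ are at most $M$, and $\nu_L\to\nu_*$. Moreover:

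(a) If $R\le1$, then $\lim_{t}\limsup_{L}\kappa_t^L(o)=0$ in the standard representation.

(b) If $R>1$, then $\liminf_L\kappa^L_t(o)\ge\delta(o)$ for every $t$, whichever cellwise representations are used.

**Remark 3.** Both centring and annihilation matter when $R\ge1$. With innovation mean $c\ne0$, the stationary mean $c\sum_k(B_L\otimes A_L)^k\mathbf 1$ diverges with $L$. This applies in particular to the non-negative MINAR model. A difference of two independent copies of that model, in the manner of Freeland (2010), is centred. Its thinning variance at $o$ is nevertheless a weighted sum of those divergent means, so it diverges whenever some $\phi_{ov}\in(0,1)$.

## 4 Examples

Let $A/a$ and $B/b$ be simple random walk matrices on regular graphs. Then $g_k$ equals $R^{2k}$ times the product of the two return probabilities at time $2k$. These are of order $k^{-n/2}$ on $\mathbb Z^n$, and of order $(2\sqrt{q-1}/q)^{2k}k^{-3/2}$ on the $q$-regular tree $T_q$, $q\ge3$ (Woess, 2000). Theorems 3.1 and 3.2 give the following classification.

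| Rows × columns | Stationary and causal | Stationary, not causal |
|---|---|---|
| $\mathbb Z^{n_1}\times\mathbb Z^{n_2}$, $n_1+n_2\le2$ | $R<1$ | never |
| $\mathbb Z^{n_1}\times\mathbb Z^{n_2}$, $n_1+n_2\ge3$ | $R\le1$ | never |
| finite $\times\ T_q$ | $R\le1$ | $1<R\le q/(2\sqrt{q-1})$ |
| $T_q\times T_q$ | $R\le1$ | $1<R\le q^2/(4(q-1))$ |

For a finite example, let $A_L=B_L$ be $0.28$ times the adjacency matrix of a ball of radius $L$ in $T_4$. Then $\rho(A_L)\rho(B_L)\le0.9408$ for every $L$, while $R=1.2544$. Each of these models is stationary and causal, and their variances are uniformly bounded. Yet no fixed window of past innovations and thinning variables predicts the central entry with error below $\delta(o)/2$ for all $L$.

## 5 Conclusion

In high dimension, cancellation of signs gives the Z-MINAR(1) model the stationarity region of a real-valued autoregression, while integrality confines causality to $R\le1$. Between the two thresholds, dimension-free inference cannot rest on approximation by functions of recent cellwise noise. Formula (2.2) offers another route.

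Two questions remain open here: the causality threshold for non-constant row sums, and whether noise shared between cells can restore causality.

## Appendix

Put $\mathcal E(\theta)=\sum_u(1-\cos\theta(u))$, so that $\|\theta\|^2\le\frac{\pi^2}2\mathcal E(\theta)$. Under Assumption 3.2, two independent innovations differ by $\pm1$ with probability at least $2\gamma$. Hence $|\mathbb Ee^{\mathrm iy\varepsilon}|^2\le1-2\gamma(1-\cos y)$, and
$$|\Psi(\theta)|^2\le e^{-2\gamma\mathcal E(\theta)}. \tag{A.1}$$

### A.1 Proof of Proposition 2.1

(a) By the Poisson integral formula, $\int e^{\mathrm iny}\,\mathsf h_w(dy)$ equals $w^n$ for $n\ge0$ and $\bar w^{|n|}$ for $n<0$. Given $X_0=x$, cell $v$ contributes to the characteristic function of $X_1$ exactly this factor, with $w=F_v(\theta)$ and $n=x(v)$. Thus
$$\mathbb E[e^{\mathrm i\langle\theta,X_1\rangle}\mid X_0=x]=\Psi(\theta)\,\mathbb Ee^{\mathrm i\langle\theta_1,x\rangle}.$$
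Iteration gives (2.2).

(b) Apply (a) with zero innovations and $X_0=e_v$. That process is non-negative with mean $\Phi^se_v$, so
$$\mathbb E(1-\cos\theta_s(v))\le\pi\sum_u(\Phi^s)_{uv}.$$
The right side decays geometrically, so $\sum_s\|\theta_s\|<\infty$ almost surely. Since $\Psi$ is Lipschitz, the product in (2.2) converges, and $\hat\nu(\theta_t)\to1$. Bounded convergence gives the limit (2.3). It is a characteristic function because the chain started at zero has bounded first moments. ∎

### A.2 Proof of Theorem 3.1

*Necessity.* Invariant laws do not depend on the representation, so we use (2.1). For a stationary solution with integrable entries,
$$\mathbb E[X_t\mid X_0,\varepsilon_1,\dots,\varepsilon_t]=\Phi^tX_0+\sum_{k<t}\Phi^k\varepsilon_{t-k}.$$
Symmetrize with an independent copy $\varepsilon'$ of the innovations. The Jensen and Khintchine inequalities give, for a universal $c>0$,
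$$2\,\mathbb E|X_0(o)|\ge\mathbb E\Bigl|\sum_{k<t}\bigl(\Phi^k(\varepsilon_{t-k}-\varepsilon'_{t-k})\bigr)(o)\Bigr|\ge c\,\mathbb E|\varepsilon-\varepsilon'|\Bigl(\sum_{k<t}g_k(o)\Bigr)^{1/2}. \tag{A.2}$$
Thus integrability forces $G(o)<\infty$, and bounded first moments force $\bar G<\infty$.

*Moment bounds.* Let $\bar G<\infty$ and $X_0=0$. Then $X_t=\sum_{k<t}\Phi^kU_{t-k}$, where $U_t=X_t-\Phi X_{t-1}$. Given the past, the entries of $U_t$ are independent and centred, with variances at most $\sigma^2+(\Phi|X_{t-1}|)(u)$.

Put $C_0=\sigma^2+R\sqrt M$, and note that $C_0\bar G\le M$. If all variances before time $t$ are at most $M$, orthogonality gives
$$\mathbb E\langle y,X_t\rangle^2\le C_0\sum_{k\ge0}\|(\Phi^\top)^ky\|^2. \tag{A.3}$$
Taking $y=e_u$ closes the induction, so (A.3) holds for all $t$.

*Convergence.* Let $\Pi_t=\prod_{s<t}\Psi(\theta_s)$. On the event $\sum_s\mathcal E(\theta_s)=\infty$, (A.1) gives $\Pi_t\to0$.

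On its complement, $\sum_s\|\theta_s\|^2<\infty$. There $\Pi_t$ converges, because $|1-\Psi(\theta)|\le\sigma^2\|\theta\|^2/2$. Also $|1-\hat\nu(\theta_t)|\le K\|\theta_t\|^2/2\to0$ for $\nu\in\mathcal N_K$.

By bounded convergence, (2.2) tends to (2.3) uniformly over $\mathcal N_K$. The chain started at zero is tight, so the limit is the characteristic function of a law $\nu_*$. This law is centred by uniform integrability and satisfies (A.3) by Fatou's lemma. It is invariant because the transition operator preserves bounded functions of finitely many cells. ∎

### A.3 Proof of Theorem 3.2(a)

Let $X$ be stationary with law $\nu_*$. Let $X'$ start from $X'_0=0$ and use the same noise. Put $D=X-X'$, and let $\mathcal F_t$ be the joint past. Define
$$m(u)=\limsup_{t\to\infty}\mathbb E|D_t(u)|,\qquad \bar m=\sup_um(u)\le2\sqrt M .$$
Since $\kappa_t(o)\le\mathbb E|D_t(o)|$, it suffices to prove $\bar m=0$.

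**Step 1: comparison with independent branching processes.** Let $Z$ be the branching process in which each particle at $v$ independently has $2\,\mathrm{Poisson}(\phi_{uv}/2)$ children at $u$. Fix $o$. For independent copies started from $z,z'\ge0$, put
$$H_k(z,z')=\mathbb E|Z_k(o)-Z'_k(o)|.$$
This function depends on finitely many coordinates and has two properties.

* It is convex in each coordinate. Indeed, $n\mapsto\mathbb E|W+\chi_1+\dots+\chi_n|$ has non-negative second differences when the $\chi_j\ge0$ are i.i.d. and independent of $W$.
* It satisfies $H_k(z+y,z'+y)\ge H_k(z,z')$ for $y\ge0$, because the extra particles add an independent centred term.

We claim that
$$\mathbb E\bigl[|D_{t+k}(o)|\mid\mathcal F_t\bigr]\le H_k(D_t^+,D_t^-). \tag{A.4}$$
The case $k=0$ is an equality.

The map $x\mapsto\operatorname{sign}(x)\mathbf 1\{n\le|x|\}$ is non-decreasing. Hence cell $v$ contributes
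$$\operatorname{sign}(D_t(v))\sum_nc_{v,n}\,\xi_{t+1}(u,v,n)$$
to $D_{t+1}(u)$, where the $c_{v,n}\in\{0,1,2\}$ are $\mathcal F_t$-measurable and sum over $n$ to $|D_t(v)|$. Grouping the cells $v$ by sign gives $D_{t+1}=Y-Y'$. All entries of $Y$ and $Y'$ are non-negative and conditionally independent. By the second property, $H_k(D_{t+1}^+,D_{t+1}^-)\le H_k(Y,Y')$.

A Bernoulli variable is smallest in convex order among integer-valued variables with its mean. Therefore $c\,\xi\le_{\rm cx}2\,\mathrm{Poisson}(c\phi/2)$ for $\xi\sim\mathrm{Bernoulli}(\phi)$ and $c\in\{1,2\}$. Summing gives
$$Y(u)\le_{\rm cx}2\,\mathrm{Poisson}\bigl((\Phi D_t^+)(u)/2\bigr),$$
and likewise for $Y'$ with $D_t^-$. Replacing one coordinate at a time yields $\mathbb E[H_k(Y,Y')\mid\mathcal F_t]\le H_{k+1}(D_t^+,D_t^-)$. This proves (A.4) by induction.

**Step 2: a strict loss.** Start $Z$ and $Z'$ from $D_t^+$ and $D_t^-$. Given $D_t$, the means of $Z_k(o)$ and $Z'_k(o)$ are $p_\pm=(\Phi^kD_t^\pm)(o)$, and their variances sum to
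$$W=2\sum_{j<k}\sum_w(\Phi^j)_{ow}^2\,(\Phi^{k-j}|D_t|)(w).$$
Put $p=\min(p_+,p_-)$. Since $R\le1$,
$$\mathbb E(p^2+W)\le C_1:=4M+4\bar G\sqrt M .$$
By the second moment inequality, each of $Z_k(o)$ and $Z'_k(o)$ is positive with conditional probability at least $p^2/(p^2+W)$, where $0/0=0$.

For integers $z,z'\ge0$, we have $|z-z'|\le z+z'-2\cdot\mathbf 1\{z,z'>0\}$. Using (A.4), and then the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E|D_{t+k}(o)|\le\mathbb E(p_++p_-)-2\,\mathbb E\Bigl[\Bigl(\frac{p^2}{p^2+W}\Bigr)^2\Bigr]\le\mathbb E(p_++p_-)-\frac{2(\mathbb Ep)^4}{C_1^2}. \tag{A.5}$$

Apply (A.3) to $X_t$ and $X'_t$ with $y=(\Phi^\top)^ke_o$. This gives
$$\mathbb E|p_+-p_-|\le r_k:=2\Bigl(C_0\sum_{j\ge k}g_j(o)\Bigr)^{1/2},$$
and $r_k\to0$. Since $2p=p_++p_--|p_+-p_-|$, (A.5) implies $2\,\mathbb Ep\ge\mathbb E|D_{t+k}(o)|-r_k$.

Also $\limsup_t\mathbb E(p_++p_-)\le\bar m$, because row $o$ of $\Phi^k$ has finite support and sum at most one. Letting $t\to\infty$ in (A.5), we obtain
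$$m(o)+\frac{(m(o)-r_k)_+^4}{8C_1^2}\le\bar m .$$
Let $k\to\infty$ and take the supremum over $o$. It follows that $\bar m=0$. ∎

### A.4 Proof of Theorem 3.2(b)

Let $X$ be a stationary solution with integrable entries. By (A.2), $G:=G(o)<\infty$.

Define $X'$ by setting $X'_{-1}=X_{-1}$, using an independent copy of $\omega_0$ at time $0$, and using the original noise afterwards. Put $D=X-X'$. Since $(X'_t,\omega_1,\dots,\omega_t)$ and $(X_t,\omega_1,\dots,\omega_t)$ have the same law,
$$\mathbb E|D_t(o)|\le2\kappa_t(o). \tag{A.6}$$

**Step 1: comparison with stochastic rounding.** Let $V_0^x=x$ and $V_{s+1}^x=\lfloor\Phi V_s^x+\zeta_{s+1}\rfloor$. The entries of the $\zeta_s$ are uniform on $[0,1)$, independent of each other and of everything else. We claim that
$$\mathbb E|D_t(o)|\ge\mathbb E|V_t^{D_0}(o)|. \tag{A.7}$$

Let $\mathcal C$ consist of the functions $h$ of finitely many cells such that every difference $h(x+e_u)-h(x)$ is bounded and non-decreasing in $x$. For $h\in\mathcal C$, let $\bar h(y)=\mathbb Eh(\lfloor y+\zeta\rfloor)$ be its multilinear interpolation.

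The right derivative of $\bar h$ in $y(u)$ is $\mathbb E[h(x+e_u)-h(x)]$, where $x(u)=\lfloor y(u)\rfloor$ and $x(w)=\lfloor y(w)+\zeta(w)\rfloor$ for $w\ne u$. This is bounded and non-decreasing in $y$. Consequently $\bar h$ is convex in each coordinate, and $\bar h(y+z)-\bar h(y)$ is non-decreasing in $y$ whenever $z\ge0$. Since $\Phi\ge0$, the transition operator $Qh(x)=\bar h(\Phi x)$ of $V$ maps $\mathcal C$ into itself.

In any cellwise representation and for $s\ge0$, the entries of $D_{s+1}$ are conditionally independent integers with mean $\Phi D_s$, given the joint past. Jensen's inequality, applied one coordinate at a time, gives
$$\mathbb Eh(D_{s+1})=\mathbb E\bar h(D_{s+1})\ge\mathbb E\,Qh(D_s).$$
Iterating from $h(x)=|x(o)|$ proves (A.7).

**Step 2: a dual for rounding.** For an angle $\vartheta$ and real $y$, Poisson summation for the tent function gives
$$\mathbb Ee^{\mathrm i\vartheta\lfloor y+\zeta\rfloor}=\sum_{n\in\mathbb Z}e^{\mathrm i\vartheta n}(1-|y-n|)_+=\sum_{n\in\mathbb Z}q_\vartheta(n)\,e^{\mathrm i(\vartheta+2\pi n)y},\qquad q_\vartheta(n)=\frac{\sin^2(\vartheta/2)}{(\vartheta/2+\pi n)^2}.$$
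Here $q_0$ is the point mass at zero. Taking $y=0$ shows that $q_\vartheta$ is a probability law. Since $|\tan x|\ge|x|$ on $(-\pi/2,\pi/2)$,
$$1-q_\vartheta(0)\le\sin^2(\vartheta/2)=\tfrac12(1-\cos\vartheta). \tag{A.8}$$

Define a chain of finitely supported arrays of angles by
$$\eta_{s+1}=\Phi^\top(\eta_s+2\pi N)\pmod{2\pi},$$
where, given $\eta_s$, the $N(u)$ are independent with laws $q_{\eta_s(u)}$. Iterating the summation formula gives, for integer arrays $x$,
$$\mathbb Ee^{\mathrm i\langle\eta,V_k^x\rangle}=\mathbb E\bigl[e^{\mathrm i\langle\eta_k,x\rangle}\mid\eta_0=\eta\bigr]. \tag{A.9}$$
From now on take $\eta_0=\Theta e_o$, with $\Theta$ a uniform angle. Then
$$\mathbb P(V_t^x(o)\ne0)=1-\mathbb E\cos\langle\eta_t,x\rangle. \tag{A.10}$$

**Step 3: the first moment of the dual.** By (A.10),
$$\mathbb E\,\mathcal E(\eta_t)=\sum_v\mathbb P(V_t^{e_v}(o)\ne0).$$
The process $V^{e_v}$ is non-negative with mean $\Phi^te_v$, so $\sum_v\mathbb EV_t^{e_v}(o)=R^t$. Its rounding errors are orthogonal. Rounding a number $y\ge0$ has variance at most $y$, so the error at time $s$ in cell $w$ has variance at most $(\Phi^s)_{wv}$. Hence
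$$\sum_v\mathbb E\bigl[V_t^{e_v}(o)^2\bigr]\le\sum_{s=0}^tg_{t-s}(o)R^s\le GR^t .$$
The Cauchy–Schwarz and Markov inequalities now give
$$R^t/G\le\mathbb E\,\mathcal E(\eta_t)\le R^t. \tag{A.11}$$

**Step 4: the second moment of the dual.** By (A.9),
$$\Gamma_k(\eta):=\mathbb E[\mathcal E(\eta_k)\mid\eta_0=\eta]=\sum_v\mathbb E\bigl(1-\cos\langle\eta,V_k^{e_v}\rangle\bigr).$$
Any two angles differ by at most $\pi$ modulo $2\pi$. Changing one coordinate $\eta(w)$ therefore changes $\Gamma_k$ by at most $\pi\sum_v\mathbb EV_k^{e_v}(w)=\pi R^k$. In particular, $\Gamma_t(\eta_0)\le\pi R^t$.

The sequence $\Gamma_{t-s}(\eta_s)$, $0\le s\le t$, is a martingale ending at $\mathcal E(\eta_t)$. Given $\eta_{s-1}$, resampling one $N(u)$ alters at most $d$ coordinates of $\eta_s$. By (A.8), it alters anything at all with probability at most $1-\cos\eta_{s-1}(u)$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes under such resampling. Thus
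$$\operatorname{Var}\bigl(\Gamma_{t-s}(\eta_s)\mid\eta_{s-1}\bigr)\le\tfrac12\pi^2d^2R^{2(t-s)}\,\mathcal E(\eta_{s-1}).$$
Summing, and using (A.11) and $1<R\le d$,
$$\mathbb E\bigl[\mathcal E(\eta_t)^2\bigr]\le\pi^2R^{2t}\Bigl(1+\frac{d^2}{2R(R-1)}\Bigr)\le\frac{3\pi^2d^2R^{2t}}{2R(R-1)} .$$
The Paley–Zygmund inequality, $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$ for $Y\ge0$, yields
$$\mathbb P\Bigl(\mathcal E(\eta_t)\ge\frac{R^t}{2G}\Bigr)\ge\frac{R(R-1)}{6\pi^2d^2G^2}\ge2\delta(o). \tag{A.12}$$

**Step 5: conclusion.** Given $X_{-1}$, the arrays $X_0$ and $X'_0$ are independent and have the transition law of (2.1). By (A.1), for each fixed $\eta$,
$$\mathbb E\cos\langle\eta,D_0\rangle=\mathbb E\bigl|\mathbb E[e^{\mathrm i\langle\eta,X_0\rangle}\mid X_{-1}]\bigr|^2\le|\Psi(\eta)|^2\le e^{-2\gamma\mathcal E(\eta)}.$$
Combining this with (A.6), (A.7), (A.10) and (A.12),
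$$\kappa_t(o)\ge\tfrac12\bigl(1-\mathbb Ee^{-2\gamma\mathcal E(\eta_t)}\bigr)\ge\delta(o)\bigl(1-e^{-\gamma R^t/G}\bigr). \tag{A.13}$$
The left side is non-increasing in $t$, and the right side tends to $\delta(o)$. ∎

### A.5 Proof of Theorem 3.3

Extend all finite matrices and arrays by zero, and put $S_L=I_L\times J_L$ and $\Phi_L=B_L\otimes A_L$. Entrywise domination gives $\|A_L^k\|\le\|A^k\|$ and $\|B_L^k\|\le\|B^k\|$. Gelfand's formula then gives the spectral bound, together with $\bar G\le\sum_k\|\Phi^k\|^2<\infty$.

The proof of (A.3) applies to $\Phi_L$, whose row sums are at most $R$. By Proposition 2.1(b), $\nu_L$ therefore has variances at most $M$ and belongs to $\mathcal N_K$ with $K=C_0\sum_k\|\Phi^k\|^2$.

Fix $t$ and a finite set $F$ of cells. For large $L$, the set $S_L$ contains every $v$ such that $(\Phi^k)_{uv}>0$ for some $u\in F$ and $k\le t$. The finite and infinite dynamics then agree on $F$ at time $t$. Hence the marginal of $\nu_L$ on $F$ is that of the infinite chain run for $t$ steps from $\nu_L$. The uniform convergence in Theorem 3.1 gives $\nu_L\to\nu_*$.

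(a) Run the infinite chain from $x$ and from $0$ with the same standard noise. The function $x\mapsto\mathbb E|X_t^x(o)-X_t^0(o)|$ depends on finitely many cells and grows at most linearly. For large $L$, its $\nu_L$-mean bounds $\kappa_t^L(o)$. By the variance bound, this mean converges to the $\nu_*$-mean. The latter tends to zero as $t\to\infty$, by Section A.3.

(b) Inequalities (A.6) and (A.7) hold for $\Phi_L$ with the same proofs. For fixed $t$ and large $L$, the rounding processes of $\Phi_L$ and $\Phi$ agree in cell $o$ at time $t$, and $\eta_t$ is supported in $S_L$. Thus (A.13) holds for $\kappa_t^L(o)$. Apply it at a time $t'\ge t$, use $\kappa^L_t\ge\kappa^L_{t'}$, and let first $L$ and then $t'$ tend to infinity. ∎
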